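# The Capacity of Positive Competitive Networks under Dale's Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The positive firing-rate competitive network (PFCN) of Centorrino, Gokhale, Davydov, Russo and Bullo encodes an $m$-dimensional stimulus with $n$ neurons. Its convergence guarantee assumes that the dictionary has the restricted isometry property (RIP). We determine how far this assumption can hold when the recurrent synapses obey Dale's law. For a fixed RIP constant $\delta\in(0,1)$ and a fixed redundancy $n/m>1+\delta^2$, the largest possible RIP order is $\Theta(m^{2/3})$, against $\Theta(m)$ without Dale's law. This order is attained by an explicit dictionary whose recurrent synapses are all inhibitory.

The exponent also has a dynamical meaning. Require each non-negative $k$-sparse code to be, for some stimulus, a regular equilibrium that has a prescribed local rate and remains stable under every synaptic delay. Under Dale's law and at fixed redundancy $n/m\ge2$, the largest achievable $k$ is $\Theta(m^{2/3})$. For any fixed redundancy above one and any fixed positive bound on the delay, it is $O(m^{1-\eta})$ for some $\eta>0$. Our main tool is a weighted version of Rudnev's point–plane incidence theorem with no logarithmic loss.

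## I. Introduction

Sparse coding models describe a stimulus $u\in\mathbb R^m$ by a few active neurons out of $n>m$. Centorrino et al. [1] showed that non-negative sparse codes are computed by the PFCN
$$\dot x=-x+\operatorname{ReLU}(Wx+\Phi^\top u-\lambda\mathbb 1),\qquad W=I-\Phi^\top\Phi,$$
where $\Phi\in\mathbb R^{m\times n}$ is the dictionary. Suppose that an equilibrium has $k$ active neurons and none at threshold, and that $\Phi$ has the RIP of order $k$. They prove that every trajectory then converges to this equilibrium linear-exponentially.

A central motivation in [1] is that firing rates stay non-negative, so the sign of $W_{ij}$ says whether a synapse excites or inhibits. These signs can then be tested against Dale's law, which requires the outgoing synapses of each neuron to share one sign. Random dictionaries have the RIP of order proportional to $m$ at fixed redundancy, but their networks violate this law. We ask how large $k$ can be when it is obeyed.

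The PFCN is a firing-rate relative of the locally competitive algorithm [2], whose convergence is studied in [3]. The estimates of [1] were sharpened in [4], and decay of the cost was treated in [5]. These analyses place no restriction on synaptic signs. Dale's law is usually accommodated by changing the architecture to include separate excitatory and inhibitory populations [6], [7]. That mutual inhibition combined with delay produces oscillations goes back at least to Marcus and Westervelt [8].

The closest lower bounds constrain the entries of $\Phi$. Chandar [9] showed that a sufficiently overcomplete binary RIP matrix needs order $k^2$ rows. Allen-Zhu, Gelashvili, Micali and Shavit [10] studied Dale's law for feedforward compression, and proved a related bound for non-negative RIP matrices. For the PFCN the constraint falls on $\Phi^\top\Phi$, and we show that the answer is $k^{3/2}$ rows.

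Explicit RIP matrices are difficult to construct even with no sign constraint. Coherence arguments, such as DeVore's [11], stop at $k\asymp\sqrt m$. Bourgain et al. [12] reached $m^{1/2+\varepsilon}$, and Kümmerle and Mixon [13] recently reached $m^{2/3-o(1)}$.

Our contributions are the following.

1. We prove that Dale's law forces $k=O(m^{2/3})$ once the redundancy exceeds an explicit threshold. At every fixed redundancy above one, it forces a polynomial loss.
2. At every fixed redundancy, we construct explicit, purely inhibitory networks with RIP order $\Omega(m^{2/3})$. In this regime the construction has no $o(1)$ loss in the exponent, and it is optimal up to a constant factor above the threshold.
3. We translate both bounds into the number of simultaneously active neurons that the PFCN can sustain under synaptic delay.
4. We prove a weighted point–plane incidence bound. A direct dyadic application of Rudnev's theorem loses a logarithmic factor, which we avoid by using polynomials that vanish with multiplicity.

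Throughout, the architecture is that of [1]: there are no interneurons, and the feedforward weights $\Phi^\top$ may have either sign.

Section II collects definitions and known results. Section III presents the bounds and the construction. Section IV proves the incidence theorem and verifies the construction, and Section V concludes. The Appendix treats small redundancy.

## II. Mathematical Preliminaries

### A. Notation

A *dictionary* is a matrix $\Phi\in\mathbb R^{m\times n}$ with unit-norm columns. Its Gramian is $G=\Phi^\top\Phi$, and $W=I-G$ has zero diagonal. We write $M_S$ for the principal submatrix of $M$ indexed by $S$, and $|M|$ for the entrywise absolute value. The symbol $\|\cdot\|$ denotes the Euclidean norm and its induced matrix norm. The field with $p$ elements is $\mathbb F_p$, where $p$ is an odd prime.

### B. Dale's Law and Capacity

Fix $\lambda>0$. The PFCN with synaptic delay $\sigma\ge0$ is
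$$\dot x(t)=-x(t)+\operatorname{ReLU}\bigl(Wx(t-\sigma)+\Phi^\top u-\lambda\mathbb 1\bigr).\tag{1}$$
Its equilibria do not depend on $\sigma$. An equilibrium $x^\star$ is *regular* if no entry of $Wx^\star+\Phi^\top u-\lambda\mathbb 1$ vanishes.

**Definition 1 (Dale's law).** A dictionary *obeys Dale's law* if each column of $W$ is entrywise non-negative or entrywise non-positive. It is *purely inhibitory* if $W\le0$ entrywise.

**Definition 2 (Capacity).** Fix a rate $c\in(0,1)$ and a delay bound $\tau\in(0,\infty]$. The *capacity* of $\Phi$ is the largest $k\le n$ with the following property. For every nonzero $k$-sparse $x^\star\ge0$, some stimulus makes $x^\star$ a regular equilibrium of (1) such that:

- (C1) for $\sigma=0$, the Jacobian at $x^\star$ has spectral abscissa at most $-c$;
- (C2) $x^\star$ is locally exponentially stable for every finite $\sigma\le\tau$.

### C. Restricted Isometries

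The dictionary has the RIP of order $k$ with constant $\delta$ if $\|G_S-I\|\le\delta$ whenever $|S|\le k$. We use two standard facts.

**Fact 1 ([14]).** Fix $\delta\in(0,1)$ and $R>1$. For large $m$, a random $m\times\lceil Rm\rceil$ matrix with independent entries $\pm m^{-1/2}$ has the RIP of order $\Omega(m)$ with constant $\delta$, with positive probability.

**Fact 2 ([15, Theorems 6.9 and 4.30]).** Suppose $\Phi$ has the RIP of order $2k$ with constant $\delta<1/3$, and let $|S|\le k$. Then some $\zeta\in\mathbb R^m$ satisfies $(\Phi^\top\zeta)_i=1$ for $i\in S$ and $|(\Phi^\top\zeta)_i|<1$ for $i\notin S$.

### D. Incidence Geometry

An *incidence* is a pair $(q,\pi)$ consisting of a point $q$ and a plane $\pi$ that contains it.

**Fact 3 (Rudnev [16]; see [17, Theorem 1.1]).** There is an absolute constant $C_0\ge1$ with the following property. Let $P$ and $\Pi$ be sets of points and planes in $\mathbb F_p^3$, with $|P|\le\min\{|\Pi|,p^2/C_0\}$. If each line contains at most $h$ points of $P$, then there are at most $C_0|\Pi|(\sqrt{|P|}+h)$ incidences.

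**Fact 4 (Lines on surfaces).** Let $Z$ be an irreducible surface of degree $d<p$ in projective three-space over the algebraic closure $\overline{\mathbb F}_p$.

1. If $Z$ contains more than $11d^2$ lines, then it is ruled.
2. Suppose $Z$ is ruled and is not a plane, a cone or a smooth quadric. After at most two *special* lines are discarded, each remaining line on $Z$ meets at most $d$ of the other remaining lines.

The first statement is the Monge–Salmon–Cayley theorem, valid for $d<p$ by Voloch [18]; see also [16], [19]. The second is [19, Proposition 55], used in this form in [17].

## III. Main Results

**Informal statement.** At fixed, sufficiently large redundancy, a PFCN that obeys Dale's law and tolerates delay can sustain all codes with order $m^{2/3}$ active neurons, and no more. Without Dale's law the corresponding order is $m$.

### A. Relating Capacity with the Gramian

Set $\beta(\infty)=1$. For finite $\tau>0$, let $\beta(\tau)$ be the unique $\beta>1$ with
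$$\frac{\arccos(-1/\beta)}{\sqrt{\beta^2-1}}=\tau .$$
The left side decreases from $\infty$ to $0$ as $\beta$ increases.

**Lemma III.1 (Capacity and restricted spectra).**

1. If $\Phi$ has capacity at least $k$, then, with $\beta=\beta(\tau)$,
$$cI\preceq G_S\preceq(1+\beta)I\qquad\text{whenever }|S|\le k.\tag{2}$$
2. If $\Phi$ has the RIP of order $2k$ with constant $\delta\le\min\{1/4,1-c\}$, then it has capacity at least $k$ for every $\tau\in(0,\infty]$.

*Proof.* Near a regular equilibrium with support $S$, the error $e=x-x^\star$ satisfies exactly
$$\dot e_S(t)=-e_S(t)+\bigl(We(t-\sigma)\bigr)_S,\qquad \dot e_{S^c}(t)=-e_{S^c}(t).\tag{3}$$
For $\sigma=0$ this system is block triangular, with diagonal blocks $-G_S$ and $-I$. Hence (C1) is equivalent to $G_S\succeq cI$.

Suppose $G_S$ has an eigenvalue $1+g$ with $g>\beta(\tau)$. Extend a corresponding eigenvector $v$ by zeros, and set
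$$\omega=\sqrt{g^2-1},\qquad \sigma=\arccos(-1/g)/\omega<\tau .$$
Since $g\cos\omega\sigma=-1$ and $g\sin\omega\sigma=\omega$, the function $e(t)=\varepsilon\cos(\omega t)v$ solves (3). Thus (1) has periodic solutions arbitrarily close to $x^\star$, contradicting (C2). This proves the first statement.

For the second, let $x^\star\ge0$ have support $S$ with $|S|\le k$. Take $\zeta$ from Fact 2 and set $u=\Phi x^\star+\lambda\zeta$. Then
$$Wx^\star+\Phi^\top u-\lambda\mathbb 1=x^\star+\lambda(\Phi^\top\zeta-\mathbb 1).$$
This vector equals $x^\star$ on $S$ and is negative elsewhere, so $x^\star$ is a regular equilibrium. Condition (C1) holds because $1-\delta\ge c$.

The characteristic roots of (3) are $-1$ and the solutions $s$ of $s+1=\mu e^{-s\sigma}$, where $\mu$ is an eigenvalue of $W_S$. Since $|\mu|<1$, no root has $\operatorname{Re}s\ge0$. For a linear retarded equation this implies exponential stability, which gives (C2). ∎

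### B. Limits Imposed by Dale's Law

The RIP with constant $\delta$ is condition (2) with $c=1-\delta$ and $\beta=\delta$. The next theorem therefore applies both to the RIP and to the capacity.

**Theorem III.2 (Upper bounds).** Let $c\in(0,1)$, $\beta\ge1-c$, $R>1$ and $n=\lceil Rm\rceil$. Suppose $\Phi$ obeys Dale's law and satisfies (2) for some $2\le k\le n$. Put $\gamma=(1-c)\beta$.

1. If $R>1+\gamma$, then
$$k\le1+\Bigl(\frac{R\beta\sqrt\gamma}{R-1-\gamma}\Bigr)^{2/3}m^{2/3}.$$
2. For every $R>1$, we have $k\le Cm^{1-\eta}$, where $C,\eta>0$ depend only on $c,\beta,R$.

*Proof.* Label each neuron excitatory or inhibitory according to its column of $W$. By symmetry, $W_{ij}=0$ when $i$ and $j$ have different labels. Thus $|W|_S$ is block diagonal, and its two blocks are, up to sign, principal submatrices of $W_S$.

For $|S|=k$, the spectrum of $W_S$ lies in $[-\beta,1-c]$. Hence $\||W|_S\|\le\beta$ and $\mathbb 1^\top|W|_S\mathbb 1\le\beta k$. Averaging over $S$, as in [10], gives
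$$\sum_{i,j}|W_{ij}|\le\frac{\beta n^2}{k-1}.\tag{4}$$

Fix $i$, and let $S$ consist of $i$ and the indices of the $k-1$ largest off-diagonal entries in row $i$ of $|W|$. The matrix $((1-c)I-W_S)(W_S+\beta I)$ is positive semidefinite. Since $W_{ii}=0$, its $(i,i)$ entry gives
$$\sum_{j\in S}W_{ij}^2\le\gamma .$$
In particular, $|W_{ij}|\le\sqrt{\gamma/(k-1)}$ for $j\notin S$.

The matrix $G$ has trace $n$ and rank at most $m$, so $\sum G_{ij}^2\ge n^2/m$ (the Welch bound). Summing the row estimates and using (4), we obtain
$$\frac{n^2}{m}\le n+n\gamma+\sqrt{\frac{\gamma}{k-1}}\,\frac{\beta n^2}{k-1}.$$
Multiplying by $m/n^2$ and using $m/n\le1/R$ proves the first statement. The second is proved in the Appendix. ∎

### C. A Purely Inhibitory Network Attaining the Limit

Let $p\equiv1\pmod3$ be prime. Then $-3$ is a square in $\mathbb F_p$, and there is a non-cube $\nu\in\mathbb F_p$. For $a\in\mathbb F_p$, define
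$$M_a=\begin{pmatrix}6a&3a^2\\3a^2&2a^3\end{pmatrix},\qquad\text{so that}\qquad\det(M_a-M_b)=3(a-b)^4.\tag{5}$$
Up to scaling, these quadratic forms appear in Kantor's generalized quadrangles [20]. There one takes $p\equiv2\pmod 3$, so that their differences are anisotropic. The opposite congruence is what produces inhibition here.

A *label* is a triple $v=(a,y,z)\in\mathbb F_p\times\mathbb F_p^2\times\mathbb F_p$, and $a$ is its *layer*. As in [11], we build columns from graphs of polynomials. Let $\Gamma_v\subset\mathbb F_p^3$ be the graph of
$$f_v(\xi)=\tfrac12\xi^\top M_a\xi+y^\top\xi+z,\qquad\xi\in\mathbb F_p^2 .$$
For integers $1\le r,h\le p$, the neurons are indexed by
$$V=\bigl\{(a,y,z):\ a\in\{1,\dots,r\},\ \ z-y_1^3+\nu y_2^3\in\{1,\dots,h\}\bigr\}.$$
Thus $|V|=rhp^2$. Set $\theta=p^{-1}-p^{-3/2}$, and let $\mathbf e_{(a,y)}$ denote the standard basis vectors of $\mathbb R^{rp^2}$. The columns of our dictionary are
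$$\Phi_v=\frac1{\sqrt{p^2+1}}\Bigl(\mathbb 1_{\Gamma_v}-\theta\mathbb 1,\ \sqrt p\,\mathbf e_{(a,y)}\Bigr)\in\mathbb R^{p^3}\times\mathbb R^{rp^2},\qquad v\in V.\tag{6}$$

Call two labels $(a,y,z)$ and $(b,y',z')$ *adjacent* if $a\ne b$ and
$$z-z'=\tfrac12(y-y')^\top(M_a-M_b)^{-1}(y-y').\tag{7}$$
This relation is symmetric. Let $A$ be its adjacency matrix on $V$, and let $J$ be the $0/1$ matrix that marks pairs of distinct neurons in the same layer.

**Lemma III.3 (The synaptic matrix).** The columns (6) have unit norm, and
$$W=-\frac{J+pA}{p^2+1}.\tag{8}$$
In particular, the dictionary is purely inhibitory.

*Proof.* Let $v=(a,y,z)$ and $v'=(b,y',z')$. Since $2\theta p^2-\theta^2p^3=p-1$,
$$(p^2+1)\,\Phi_v^\top\Phi_{v'}=|\Gamma_v\cap\Gamma_{v'}|-(p-1)+p\,\mathbf 1_{\{(a,y)=(b,y')\}} .$$
Suppose $a=b$. The graphs share $p^2$ points if $v=v'$, none if the labels differ only in $z$, and $p$ points if $y\ne y'$. The right side equals $p^2+1$, $1$ and $1$, respectively.

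Suppose $a\ne b$. By (5), $-\det(M_a-M_b)$ is a nonzero square. Hence the quadratic part of $f_v-f_{v'}$ is a product of two independent linear forms. Completing the square turns the equation $f_v=f_{v'}$ into $\xi_1\xi_2=\text{constant}$, and the constant vanishes exactly when (7) holds. There are $2p-1$ solutions in that case and $p-1$ otherwise, so the right side is $p$ or $0$. ∎

**Theorem III.4 (Explicit purely inhibitory dictionaries).** There is an absolute constant $c_\star>0$ such that the following holds for all $\delta\in(0,1)$, $R\ge1$ and $m\ge m_0(\delta,R)$. For suitable $p,r,h$, deleting columns from (6) and adding zero rows gives a purely inhibitory $m\times\lceil Rm\rceil$ dictionary that has the RIP with constant $\delta$ and order
$$\bigl\lfloor c_\star\,\delta^4R^{-2}m^{2/3}\bigr\rfloor .$$

The proof occupies Section IV.

### D. The Capacity of the PFCN

**Theorem III.5 (Sharp order under Dale's law).** Fix $R>1$, and consider $m\times\lceil Rm\rceil$ dictionaries as $m\to\infty$.

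1. Fix $\delta\in(0,1)$ with $R>1+\delta^2$. Under Dale's law, the largest RIP order with constant $\delta$ is $\Theta(m^{2/3})$.
2. Fix $c\in(0,1)$ and $\tau\in(0,\infty]$ with $R>1+(1-c)\beta(\tau)$. Under Dale's law, the largest capacity is $\Theta(m^{2/3})$. For $\tau=\infty$, this includes every $R\ge2$.
3. For any fixed $c\in(0,1)$ and $\tau\in(0,\infty]$, the largest capacity under Dale's law is $\Omega(m^{2/3})$ and $O(m^{1-\eta})$, with $\eta=\eta(c,\tau,R)>0$.
4. Without Dale's law, all these quantities are $\Theta(m)$.

*Proof.* In the first three statements, the upper bounds follow from Theorem III.2 and the lower bounds from Theorem III.4, with Lemma III.1 used to pass to the capacity. In the fourth, the lower bounds follow from Fact 1 and Lemma III.1. The upper bounds hold because $G_S$ is singular when $|S|>m$. ∎

The equilibria constructed in Lemma III.1 satisfy the hypotheses of the convergence theorem in [1]. For our dictionaries, they therefore attract every trajectory of the undelayed PFCN linear-exponentially.

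**Remark 1 (A positive delay is essential for the capacity bound).** Although [1] assumes the two-sided RIP, its local stability proof uses only the lower inequality. That inequality alone is compatible with Dale's law at linear sparsity.

Indeed, let $\Psi$ be a dictionary with the RIP of order $2k$ and constant $\delta<1/3$, and put $\Phi_i=(\Psi_i,\sqrt\delta)/\sqrt{1+\delta}$. Then $\Phi$ is purely inhibitory, $G_S\succeq\frac{1-\delta}{1+\delta}I$ for $|S|\le k$, and the conclusion of Fact 2 holds with $(\sqrt{1+\delta}\,\zeta,0)$. However, $G_S$ has an eigenvalue of order $\delta|S|$ for large $|S|$. By the proof of Lemma III.1, delays of order $1/(\delta|S|)$ then produce oscillations.

## IV. Methods

By (8), we must bound $\|A_S\|$ for small sets $S$. Between any two layers, $A$ is a point–plane incidence matrix. We first show that such a matrix has a small bilinear form once the contribution of a few lines is removed. We then show that the removed contributions cannot accumulate across layers.

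### A. A Weighted Point–Plane Incidence Bound

Let $P$ and $\Pi$ be sets of points and planes in $\mathbb F_p^3$. A *weighting* is a function $w\ge0$ on $P\cup\Pi$ with
$$\sum_{q\in P}w_q^2\le1,\qquad\sum_{\pi\in\Pi}w_\pi^2\le1 .$$
An incidence $(q,\pi)$ has weight $w_qw_\pi$. A line $\ell$ *covers* it if $q\in\ell\subset\pi$.

**Theorem IV.1 (Weighted incidences).** There is an absolute constant $C_1\ge1$ with the following property. Let $\kappa$ be an integer with $|P|+|\Pi|\le\kappa\le p^2/C_1$. For every weighting, there is a family of at most $C_1\sqrt\kappa$ lines such that the incidences it does not cover have total weight at most $C_1\sqrt\kappa$.

The proof follows the polynomial method of Guth and Katz [21], as adapted in [16], [17], [19]. We combine it with vanishing to higher order, in the spirit of [22], and take the order proportional to the weight. The first step is Rudnev's reduction to lines.

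**Lemma IV.2 (Line model [16]).** There are distinct lines $L_q$ ($q\in P$) and $L_\pi$ ($\pi\in\Pi$) in $\mathbb P^3(\overline{\mathbb F}_p)$ such that the lines within each family are pairwise disjoint, and $L_q$ meets $L_\pi$ exactly when $q\in\pi$.

*Proof.* In Plücker coordinates, the projective lines through $q$ form a plane in $\mathbb P^5$, as do the lines contained in $\pi$. Two such planes of the same type meet in one point. Planes of opposite types meet in a line if $q\in\pi$, and are disjoint otherwise.

Since $\overline{\mathbb F}_p$ is infinite, some hyperplane contains none of these finitely many planes, lines and points. Intersecting with it gives lines in $\mathbb P^4$ with the required properties. Now project to $\mathbb P^3$ from a point outside the span of every pair of these lines. The projection is injective on each such span, so the properties persist. ∎

**Lemma IV.3 (Incidences with a small set).** Let $|P|,|\Pi|\le\kappa$, and fix a weighting. Let $1\le s\le\kappa$ be an integer with $5\sqrt s<p$, and let $P_1\subset P$ have at most $s$ elements. Then there are a set $\Pi_2\subset\Pi$ with $|\Pi_2|\le275s$ and a family of at most $3\sqrt\kappa$ lines such that the uncovered incidences between $P_1$ and $\Pi\setminus\Pi_2$ have weight at most $12\sqrt\kappa$. The same holds with points and planes exchanged.

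*Proof.* **Step 1: interpolation.** For $q\in P_1$, set $\mu_q=\lceil\sqrt s\,w_q\rceil$. By the triangle inequality, $\sum\mu_q^2\le4s$. Let $D=\lfloor5\sqrt s\rfloor$.

In coordinates where a line is $X_2=X_3=0$, the *order* of a form along that line is the least degree in $(X_2,X_3)$ of its monomials. Order is additive under products. For a form of degree $D$, having order at least $\mu$ imposes at most $\binom{\mu+1}2(D+1)\le\mu^2(D+1)$ linear conditions. Since
$$\binom{D+3}3>4s(D+1),$$
some nonzero form $F$ of degree $D$ has order at least $\mu_q$ along $L_q$ for every $q\in P_1$.

**Step 2: exceptional planes.** Let $Z_i$ be the distinct irreducible components of $\{F=0\}$, with degrees $d_i$. Then $\sum d_i\le D<p$. Call $Z_i$ *crowded* if it contains more than $11d_i^2$ of the lines $L_\pi$. Crowded components are ruled, by Fact 4.

Let $\Pi_2$ consist of those $\pi$ for which $L_\pi$ lies on two components, lies on a component that is not crowded, or is special on a crowded component. By Bézout's theorem, $Z_i$ and $Z_j$ share at most $d_id_j$ lines. Therefore
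$$|\Pi_2|\le\sum_{i<j}d_id_j+11\sum_id_i^2\le11D^2\le275s .$$
For $\pi\notin\Pi_2$, the line $L_\pi$ lies on at most one component. When this component exists, we denote it by $Z_\pi$; it is crowded.

**Step 3: the remaining incidences.** We divide the incidences in $P_1\times(\Pi\setminus\Pi_2)$ into four classes, and use $\sum_\pi w_\pi\le\sqrt\kappa$.

*(a) Either $Z_\pi$ does not exist, or $L_q\not\subset Z_\pi$.* Fix $\pi$, and remove from $F$ every copy of the factor defining $Z_\pi$, if there is one. The resulting form does not vanish identically on $L_\pi$. It still has order at least $\mu_q$ along each $L_q$ in this class.

Its restriction to $L_\pi$ thus has a zero of multiplicity at least $\mu_q$ at $L_q\cap L_\pi$. These points are distinct, because the lines $L_q$ are disjoint. Summing over the relevant $q$ gives
$$\sum w_q\le\frac1{\sqrt s}\sum\mu_q\le\frac D{\sqrt s}\le5 .$$
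This class has weight at most $5\sqrt\kappa$.

*(b) $L_q$ is special on $Z_\pi$, or is the only line from $P_1$ on $Z_\pi$.* Each $\pi$ occurs in at most two such incidences, so their weight is at most $2\sqrt\kappa$. This class includes the cases where $Z_\pi$ is a plane or a cone, since any two lines on such a surface meet.

*(c) $Z_\pi$ is a smooth quadric containing $L_q$ and another line from $P_1$.* By disjointness, each family occupies a single ruling of the quadric. The two rulings differ, because $L_q$ meets $L_\pi$. Hence every point of $P_1$ represented on this quadric lies on every plane represented on it.

There are at least two such points and at least two such planes. The line through two of the points therefore lies in all the planes and contains all the points. So one line per quadric covers this class, and there are at most $D/2\le3\sqrt\kappa$ quadrics.

*(d) All other incidences.* Both lines are non-special lines on a component to which the second part of Fact 4 applies. Each $q$ and each $\pi$ occurs in at most $\sum d_i\le D$ such incidences. A $0/1$ matrix with row and column sums at most $D$ has norm at most $D$. This class therefore has weight at most $5\sqrt\kappa$.

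Adding the bounds proves the claim. The argument is unchanged when the two families are exchanged. ∎

*Proof of Theorem IV.1.* Put $C'=4800(2C_0+1)+24$ and $C_1=2C'$. We use induction on $\kappa$. If $\kappa<2400$, the total weight of all incidences is at most $\kappa\le C_1\sqrt\kappa$, and no lines are needed.

Otherwise, set $s=\lfloor\kappa/2400\rfloor\ge\kappa/4800$, and note that $5\sqrt s<p$. Let $P_1$ contain the $s$ heaviest points, or all points if there are fewer. Define $\Pi_1$ in the same way. Every other point or plane has weight at most $s^{-1/2}$.

We first count unweighted incidences. As long as some line contains more than $\sqrt\kappa$ of the remaining points of $P$, select that line and remove those points. At most $\sqrt\kappa$ lines are selected. A plane either contains a selected line or meets it in at most one point. Thus the removed points contribute at most $\kappa^{3/2}$ uncovered incidences.

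Apply Fact 3 to the remaining points, after enlarging $\Pi$ to $\kappa$ planes. They contribute at most $2C_0\kappa^{3/2}$ incidences. Consequently, the uncovered incidences between $P\setminus P_1$ and $\Pi\setminus\Pi_1$ have weight at most
$$(2C_0+1)\kappa^{3/2}/s\le4800(2C_0+1)\sqrt\kappa .$$

Next, apply Lemma IV.3 to $P_1$ and to $\Pi_1$, obtaining exceptional sets $\Pi_2$ and $P_2$. We have now used at most $7\sqrt\kappa$ lines. The uncovered incidences outside
$$(P_1\cup P_2)\times(\Pi_1\cup\Pi_2)$$
have weight at most $C'\sqrt\kappa$.

The two sets in this product have at most $552s\le\kappa/4$ elements in total. By induction, they require at most $C_1\sqrt\kappa/2$ further lines and contribute at most $C_1\sqrt\kappa/2$ further weight. This completes the induction. ∎

### B. Geometry of the Dictionary

A *parabola* in layer $a$ is a set of labels
$$\mathcal C=\{(a,\ y_0+te,\ z_0+z_1t+z_2t^2):t\in\mathbb F_p\},\qquad e\in\mathbb F_p^2\setminus\{0\}.$$
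We allow $z_2=0$, and we do not require the labels to belong to $V$.

**Lemma IV.4 (Properties of parabolas).**

1. Two distinct parabolas share at most two labels.
2. A parabola contains at most $3h$ labels of $V$.
3. For each parabola $\mathcal C$, at most three layers contain a label adjacent to all of $\mathcal C$.

*Proof.* Parabolas in different layers are disjoint. In one layer, parabolas that project to different lines in the $y$-plane share at most one label. If they project to the same line, they are graphs of distinct polynomials of degree at most two. This proves the first statement.

Along $\mathcal C$, the expression $z-y_1^3+\nu y_2^3$ is a polynomial in $t$ with cubic coefficient $\nu e_2^3-e_1^3$. This coefficient is nonzero because $\nu$ is not a cube. Each value is therefore taken at most three times, which proves the second statement.

Finally, suppose a label in layer $b\neq a$ is adjacent to all of $\mathcal C$. Comparing coefficients of $t^2$ in (7) gives $2z_2=e^\top(M_a-M_b)^{-1}e$. By (5) and the formula for a $2\times2$ inverse, this reads
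$$6z_2(a-b)^4=g(a)-g(b),\qquad g(t)=6e_2^2t-6e_1e_2t^2+2e_1^2t^3 .$$
The polynomial $g$ is nonconstant and has degree at most three. Thus $b$ is a root of a nonzero polynomial of degree at most four. One root is $a$, which leaves at most three others. ∎

**Lemma IV.5 (Restricted norm of the adjacency matrix).** If $S\subset V$ and $|S|\le k\le p^2/C_1$, then
$$\|A_S\|\le9h+7C_1r\sqrt k .$$

*Proof.* Since $A$ is symmetric and non-negative, it suffices to bound $x^\top Ax$ for unit vectors $x\ge0$ supported on $S$. Let $x_a$ be the restriction of $x$ to layer $a$, and write $x(\mathcal C)=\sum_{v\in\mathcal C\cap V}x_v$.

Fix layers $a<b$, and put $K=(M_a-M_b)^{-1}$. Represent their labels by points and planes in $\mathbb F_p^2\times\mathbb F_p$:
$$(a,y,z)\mapsto\bigl(y,\ z-\tfrac12y^\top Ky\bigr),$$
$$(b,y',z')\mapsto\bigl\{(Y,Z):\ Z+Y^\top Ky'=z'+\tfrac12y'^\top Ky'\bigr\}.$$
Both maps are injective, and (7) is exactly the incidence relation.

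A line parallel to the $Z$-axis lies in none of these planes, so it covers nothing. Any other line has the form $(Y_0+te,Z_0+tZ_1)$ with $e\neq0$. Its points correspond to a parabola $\mathcal C$ in layer $a$. The planes containing it are those with
$$Z_1+e^\top Ky'=0,\qquad z'=Z_0+Y_0^\top Ky'-\tfrac12y'^\top Ky' ,$$
and these correspond to a parabola $\mathcal C'$ in layer $b$. Every label of $\mathcal C$ is adjacent to every label of $\mathcal C'$. For the given two layers, either parabola determines the line.

For each pair of layers with $x_a,x_b\ne0$, apply Theorem IV.1 to the labels in $S$, with $\kappa=k$ and weights $x_a/\|x_a\|$ and $x_b/\|x_b\|$. Let $\mathcal E$ be the set of all pairs $\{\mathcal C,\mathcal C'\}$ that arise from the selected lines. Then
$$x^\top Ax\le2C_1\sqrt k\sum_{a<b}\|x_a\|\|x_b\|+2\sum_{\{\mathcal C,\mathcal C'\}\in\mathcal E}x(\mathcal C)x(\mathcal C').$$
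The first term is at most $C_1r\sqrt k$, by Cauchy–Schwarz.

Let $\mathcal F$ be the set of parabolas that occur in $\mathcal E$. By the third part of Lemma IV.4, each occurs in at most three pairs. Hence the second term is at most $3\sum_{\mathcal C\in\mathcal F}x(\mathcal C)^2$.

Each layer contains at most $C_1r\sqrt k$ members of $\mathcal F$. Consider the Gram matrix of the vectors $\mathbb 1_{\mathcal C\cap V}$, $\mathcal C\in\mathcal F$. Its diagonal entries are at most $3h$. Its off-diagonal entries are at most $2$ within a layer and vanish between layers. Its norm is at most its largest row sum, so
$$\sum_{\mathcal C\in\mathcal F}x(\mathcal C)^2\le3h+2C_1r\sqrt k .$$
Combining these estimates proves the lemma. ∎

The coefficient of $h$ in Lemma IV.5 does not depend on $r$. We can therefore make each layer sparse enough for the RIP, and then add layers until the required redundancy is reached.

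### C. Proof of Theorem III.4

For large $m$, the prime number theorem in arithmetic progressions gives a prime $p\equiv1\pmod3$ with $2p^3\le m\le16p^3$. Set
$$h=\lfloor\delta p/27\rfloor,\qquad r=\lceil1000R/\delta\rceil,\qquad k=\Bigl\lfloor\Bigl(\frac{\delta p}{21C_1r}\Bigr)^2\Bigr\rfloor .$$
For $m\ge m_0(\delta,R)$, we have $r\le p$ and $h\ge\delta p/54$. The dictionary (6) then has $p^3+rp^2\le m$ rows and
$$rhp^2\ge18Rp^3\ge\lceil Rm\rceil$$
columns. Adding zero rows and deleting surplus columns preserves both the signs of $W$ and the RIP.

Since $k\le p^2/C_1$, equation (8) and Lemma IV.5 give, for $|S|\le k$,
$$\|G_S-I\|\le\frac k{p^2}+\frac{9h}p+\frac{7C_1r\sqrt k}{p}\le\frac\delta3+\frac\delta3+\frac\delta3=\delta .$$
Finally, $r\le1001R/\delta$ and $p^2\ge(m/16)^{2/3}$. Hence $k\ge\lfloor c_\star\delta^4R^{-2}m^{2/3}\rfloor$ for an absolute constant $c_\star>0$. ∎

## V. Conclusions

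Under Dale's law, and at fixed redundancy above an explicit threshold, the RIP hypothesis of [1] can hold for order $m^{2/3}$ active neurons and no more. The same order governs the capacity of the PFCN under synaptic delay. An explicit network with only inhibitory recurrent synapses attains it, so allowing excitatory neurons does not improve the order.

Three questions remain open. For $1<R\le1+(1-c)\beta(\tau)$, we have shown only that the capacity exponent is at least $2/3$ and strictly below $1$. We have not determined the optimal dependence on $\delta$ and $R$ when these vary with $m$. Finally, our bounds do not cover networks with interneurons, and it would be interesting to know how many are needed, and how fast they must be, to restore linear capacity.

## Appendix: Proof of the Second Part of Theorem III.2

Put $\varepsilon=1-1/R$, so that $n-m\ge\varepsilon n$. Delete every neuron whose row sum in $|W|$ exceeds $2\beta n/(\varepsilon(k-1))$. By (4), at most $\varepsilon n/2$ neurons are deleted.

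Let $G$ now denote the remaining Gramian. It still satisfies (2), and its kernel has dimension at least $\varepsilon n/2$. Let $Q$ be the orthogonal projection onto this kernel. Taking the trace of $Q$ shows that $\|Q\mathbf e_i\|^2\ge\varepsilon/2$ for some $i$.

Define
$$T=I-\frac G{1+\beta},\qquad\rho=1-\frac c{1+\beta},\qquad L=1+\frac{2\beta n}{\varepsilon(k-1)} .$$
Then $QT=Q$, $\|Ty\|_1\le L\|y\|_1$ for all $y$, and $\|T_S\|\le\rho<1$ for $|S|\le k$.

We use the standard block decomposition from compressed sensing [15]. Let $s=\lfloor k/2\rfloor$. Sort the entries of a vector $y$ by decreasing magnitude, and divide them into consecutive blocks of size $s$, the last possibly shorter. Let $N(y)$ be the sum of the Euclidean norms of the blocks, and let $N_1(y)$ be the norm of the first block.

Each later block has Euclidean norm at most $s^{-1/2}$ times the $\ell_1$ norm of its predecessor. Moreover, every submatrix of $T$ with at most $s$ rows and $s$ columns has norm at most $\rho$. Therefore
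$$\|y\|\le N(y)\le N_1(y)+\frac{\|y\|_1}{\sqrt s},\qquad N_1(Ty)\le\rho N(y).$$
It follows that $N(T^j\mathbf e_i)\le\rho N(T^{j-1}\mathbf e_i)+L^j/\sqrt s$. Iterating gives, for every $j\ge1$,
$$\sqrt{\varepsilon/2}\le\|QT^j\mathbf e_i\|\le N(T^j\mathbf e_i)\le\rho^j+\frac{jL^j}{\sqrt s}.$$

Choose $j$, depending only on $c,\beta,R$, so that $\rho^j\le\frac12\sqrt{\varepsilon/2}$. Since $L=O(n/k)$, we obtain $\sqrt k=O((n/k)^j)$. Hence $k=O(m^{2j/(2j+1)})$, which is the claim with $\eta=1/(2j+1)$. ∎
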